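\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}

\title{Curse of Dimensionality for Pivot-based Indexes under a Change of Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
Volnyansky and Pestov showed that an index with few pivots degrades to a linear scan on random data from a normal L\'evy family $(\Omega_d)$, provided that the balls of $\Omega_d$ have VC dimension $O(d)$. We study how far this proviso can be removed. The model is theirs: $d$ is superlogarithmic and subpolynomial in the dataset size $n$, typical distances are normalized, pivots may be any points of the space, and only distance computations are counted.

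For normed spaces within a fixed distortion $D$ of a subspace of $L^s$, $1\leqslant s\leqslant 2$, we find a sharp threshold at $D=3^{1-1/s}$. Below it, exact nearest neighbour search costs $\Omega(n)$ with any number of pivots, whatever the VC dimension. Above it, there are norms and measures for which two pivots give average cost $3+o(1)$. In particular, an arbitrarily small change of the $\ell^1$ norm on $\R^{d+2}$ lifts the curse from the Hamming cube (with ties broken). In the Euclidean case we also find the best constant in the linear bound for all $D<\sqrt3$ outside a discrete set.

If the Assouad (doubling) dimension is $O(d)$ instead, and pivots lie within distance $R$ of the data, then the best possible lower bound has order $n/\log R$ for $400\leqslant R\leqslant 2^n$.

\chapter*{Introduction}
Whoever sets up a similarity search has some freedom in choosing the distance. Two engineers asked to compare photographs will write down different formulas, and if the outputs always agree to within one percent they will consider the difference unimportant. Suppose the first engineer proves that no pivot-based index can help her. Should the second give up as well?

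The known theorem does not say. In his thesis \cite{Vol}, and in the paper \cite{VP} with Pestov, Volnyansky derives the curse of dimensionality for pivots from two properties of the space. One is concentration of measure, which survives a change of all distances by a bounded factor. The other is that balls have VC dimension $O(d)$, which need not survive even a tiny change. The thesis regards this second requirement as the less satisfactory one. It looks to the Assouad and Ch\'avez dimensions as ways of controlling the capacity of balls, and it leaves open what happens when the number of pivots lies between $n/d$ and $n$.

We show that the answer depends on the norm one starts from. Around the Euclidean norm, concentration alone forces linear cost at every distortion below $\sqrt3$. At every larger distortion there is an example in which almost all queries take three distance computations. Around $\ell^1$ such examples exist at every distortion above $1$. Our examples use pivots outside the dataset, as the theorem of \cite{VP} permits, and those with constant cost use norms that are expensive to evaluate. They mark the limits of lower bounds in this cost model and are not proposals for practical indexes.

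In Chapter 1 we fix the model. In Chapter 2 we use concentration of measure to reduce lower bounds to a count: how many datapoints can lie unusually near to, or unusually far from, one pivot?

In Chapter 3 we bound this count in spaces close to $L^s$, $1<s\leqslant2$. Convexity of the norm does the job previously done by statistical learning theory.

In Chapter 4 we construct the examples. We also determine how distant the pivots have to be when the Assouad dimension is $O(d)$.

The main theorems are assembled in Chapter 5, where we compare them with earlier work.

\chapter{Pivot-based indexing in normed spaces}

\section{The search problem}
Let $(\Omega,\rho)$ be a separable metric space with a Borel probability measure $\mu$. Its concentration function is
\[\alpha(\epsilon)=\sup\{1-\mu(A_\epsilon)\mid \mu(A)\geqslant 1/2\},\]
where $A_\epsilon$ is the open $\epsilon$-neighbourhood of the Borel set $A$. The letters $\xi,\xi',\xi_1,\ldots$ denote independent points with law $\mu$.

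\begin{definition}
A {\em workload} is a sequence of such spaces $(\Omega_d,\rho_d,\mu_d)$ and of integers $n=n_d$ with the following properties.
\begin{itemize}
\item[(W1)] For some $C,c>0$, we have $\alpha_d(\epsilon)\leqslant Ce^{-c\epsilon^2d}$ for all $d$ and $\epsilon>0$.
\item[(W2)] A median of $\rho_d(\xi,\xi')$ tends to $1$.
\item[(W3)] $d=\omega(\log n)$ and $d=n^{o(1)}$.
\end{itemize}
\end{definition}

Up to rescaling, these are the standing assumptions of \cite{Vol} with the one on VC dimension left out. We usually drop the subscript $d$.

The dataset $X=(x_1,\ldots,x_n)$ is an i.i.d.\ sample from $\mu$. A statement holds {\em with high confidence} if it holds on a set of datasets whose probability tends to $1$. A quantity is {\em negligible} if it is at most $e^{-c'd}$ for some $c'>0$ and all large $d$. By (W3), it stays negligible when multiplied by a fixed power of $n$.

An index is a list $P$ of $k$ pivots in $\Omega$, chosen with full knowledge of $X$. For a query with centre $q$ and radius $r$, the pivot $p$ {\em discards} $x_j$ if
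\[|\rho(q,p)-\rho(x_j,p)|>r .\]
We pay for one distance per pivot and one per surviving datapoint:
\[\cost(P,q,r)=k+\#\{j\mid x_j\text{ is discarded by no pivot}\}.\]
A nearest neighbour query has radius $r(q)=\min_j\rho(q,x_j)$. The optimal average cost is
\[T(X)=\inf_P\int\cost(P,q,r(q))\,d\mu(q),\]
with no restriction on $k$. We write $T_R(X)$ for the same infimum over pivots within distance $R$ of the dataset. The empty list shows that both are at most $n$.

\section{Distance between norms}
\begin{definition}
A workload is {\em $D$-close to $L^s$} if every $\Omega_d$ is a finite-dimensional real normed space, with $\rho(x,y)=\|x-y\|$, that has a second norm $|\cdot|$ such that $(\Omega_d,|\cdot|)$ is linearly isometric to a subspace of an $L^s$ space and
\[|z|\leqslant\|z\|\leqslant D|z|\quad\text{for all }z.\]
\end{definition}

The linear dimension of $\Omega_d$ is unrestricted. For $s=2$ the condition says that the Banach--Mazur distance to Euclidean space is at most $D$.

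For $1<s\leqslant2$ put $s'=s/(s-1)$. For integers $m\geqslant2$ define
\begin{equation}\label{eq:Dm}
D_{s,m}=\Bigl(1+2\bigl(1-(2m)^{-1/s'}\bigr)^{s'}\Bigr)^{1/s'} .
\end{equation}
These numbers exceed $1$ and increase with $m$ to $3^{1-1/s}$. Some Euclidean values, rounded, are:
\begin{center}
\begin{tabular}{c|cccccc}
$m$&2&3&4&10&100&$\infty$\\ \hline
$D_{2,m}$&1.225&1.304&1.355&1.485&1.651&1.732
\end{tabular}
\end{center}

\chapter{Consequences of concentration of measure}
The arguments of this chapter are standard; compare \cite{Led,Vol,Pes12}.

\begin{lemma}\label{l:conc}
Fix a workload, an integer $m$ and $\epsilon>0$. Uniformly over functions $F(\xi_1,\ldots,\xi_m)$ that are $1$-Lipschitz in each variable, the variance of $F$ is $O(1/d)$ and the probability that $|F-\E F|>\epsilon$ is negligible. Moreover, $\E\rho(\xi,\xi')\to1$ and $\E\rho(\xi,\xi')^2\to1$.
\end{lemma}
\begin{proof}
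Let $m=1$ and let $M$ be a median of $F$. Then $\mu\{|F-M|>t\}\leqslant2\alpha(t)$ for all $t>0$. Integration gives $\E(F-M)^2\leqslant2C/(cd)$. This bounds both the variance and $(\E F-M)^2$, and the tail bound follows.

In general put $F_i=\E(F\mid\xi_1,\ldots,\xi_i)$. Given the earlier variables, $F_i-F_{i-1}$ is a centred $1$-Lipschitz function of $\xi_i$. These $m$ differences are orthogonal and sum to $F-\E F$, so it suffices to apply the first case to each, with $\epsilon/m$.

Finally, the variance of $\rho(\xi,\xi')$ tends to $0$ and its median tends to $1$. This gives the last statement.
\end{proof}

\section{Radius of queries and exceptional points}
Let $G(p)=\E\rho(\xi,p)$. This function is $1$-Lipschitz and its mean tends to $1$. By Lemma \ref{l:conc} and a union bound, for each fixed $\epsilon>0$ we have with high confidence
\begin{equation}\label{eq:good}
|G(x_j)-1|\leqslant\epsilon/3\quad\text{and}\quad|\rho(x_i,x_j)-1|\leqslant\epsilon\quad\text{for all }i\neq j.
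\end{equation}
In particular, the datapoints are distinct with high confidence.

\begin{definition}
A point $x$ is {\em $\epsilon$-near} to $p$ if $\rho(x,p)\leqslant G(p)-1+\epsilon$, and {\em $\epsilon$-far} from $p$ if $\rho(x,p)\geqslant G(p)+1-\epsilon$. In either case it is {\em $\epsilon$-exceptional} for $p$.
\end{definition}

\begin{lemma}\label{l:count}
Fix $0<\epsilon\leqslant1/2$ and let $X$ satisfy \eqref{eq:good}. Let $P$ consist of $k\leqslant n$ pivots, each with at most $m$ $\epsilon$-exceptional datapoints, where $m\geqslant1$ may depend on $d$. Then
\[\cost(P,q,r)\geqslant k+\max(0,n-mk)\geqslant n/m\]
for all $r\geqslant r(q)$ and all $q$ outside a set whose measure is negligible, uniformly in $X$ and $P$.
\end{lemma}
\begin{proof}
Outside a negligible set of centres, $|\rho(q,z)-G(z)|\leqslant\epsilon/3$ for each of the at most $2n$ datapoints and pivots $z$. Then $r(q)\geqslant1-2\epsilon/3$. If $p$ discards $x_j$, it follows that $|\rho(x_j,p)-G(p)|>1-\epsilon$. Hence each pivot discards at most $m$ datapoints.
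\end{proof}

Lists with $k>n$ cost more than $n$, so lower bounds may ignore them.

\section{Examples}
All the measures that we construct live on words.

\begin{lemma}\label{l:words}
Fix $1\leqslant s\leqslant2$ and $0<\theta\leqslant1$, and let $N=\lceil d^s\rceil$. Let $\mu_d$ be uniform on the words of length $N$ over a finite alphabet, which may depend on $d$. Let $h$ be a metric on these words that is at most three times the normalized Hamming distance, with $h(\xi,\xi')\to1$ in probability. Suppose the words are points of $\Omega_d$, and that on them
\[\rho=\max(h,\theta h^{1/s}).\]
Then (W1) and (W2) hold.
\end{lemma}
\begin{proof}
Condition (W2) is immediate. A product of $N$ finite probability spaces with the normalized Hamming distance has concentration function at most $Ce^{-c\epsilon^2N}$, with absolute constants \cite{Led}. After a change of $c$ the same holds for $h$. Now $h<\min(\epsilon,\epsilon^s)$ implies $\rho<\epsilon$, and
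\[\min(\epsilon,\epsilon^s)^2N\geqslant\min\bigl(\epsilon^2d,(\epsilon^2d)^s\bigr)\geqslant\epsilon^2d-1 .\]
Points outside the support do not increase the concentration function, so (W1) follows.
\end{proof}

\chapter{Convexity in place of statistical learning theory}
Suppose a pivot sees two clouds of points at distances that differ by almost the full distance between the clouds. Many triangle inequalities are then almost equalities, and the unit sphere must have large, nearly flat pieces. We will measure how much distortion it takes to create such pieces in $L^s$.

\section{Two inequalities}
The first inequality is of the kind obtained by interpolation in \cite{WW}, and we claim no novelty for it.

\begin{lemma}\label{l:Ls}
Let $1\leqslant s\leqslant2$. Let $Z$ be a random vector in a finite-dimensional subspace of $L^s$, with $\E|Z|^s<\infty$, and let $Z'$ be an independent copy. Then
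\[\E|Z|^s\leqslant|\E Z|^s+2^{1-s}\,\E|Z-Z'|^s .\]
\end{lemma}
\begin{proof}
By Fubini's theorem it is enough to treat a real random variable $Z$, defined on a probability space $(\Lambda,\nu)$. For a complex number $a$ and a complex function $f$ on $\Lambda^2$ put
\[U(a,f)(x)=a+\int\bigl(f(x,y)-f(y,x)\bigr)\,d\nu(y).\]
We claim that
\begin{equation}\label{eq:RT}
\int|U(a,f)|^s\,d\nu\leqslant|a|^s+2\iint|f|^s\,d\nu\,d\nu .
\end{equation}
For $s=1$ this is the triangle inequality. For $s=2$, let $f_1(x)$ and $f_2(y)$ be the orthogonal projections of $f$ onto the mean-zero functions of the first and of the second variable. These subspaces are orthogonal, and $U(a,f)(x)=a+f_1(x)-f_2(x)$. The left side of \eqref{eq:RT} is therefore at most
\[|a|^2+2\|f_1\|_2^2+2\|f_2\|_2^2\leqslant|a|^2+2\|f\|_2^2 .\]
Regard $(a,f)$ as one function on the disjoint union of an atom of mass $1$ and $(\Lambda^2,2\nu\otimes\nu)$. Then $U$ is a contraction in $L^1$ and in $L^2$. By the Riesz--Thorin theorem it is a contraction in $L^s$, which is \eqref{eq:RT}.

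Now take $a=\E Z$ and $f(x,y)=(Z(x)-Z(y))/2$, so that $U(a,f)=Z$.
\end{proof}

The second inequality holds for every norm.

\begin{lemma}\label{l:gap}
Let $A,B$ be independent integrable random vectors in a finite-dimensional normed space, let $p$ be a point, and let $0<\epsilon\leqslant1/24$. Suppose that
\[\E\|A-B\|\leqslant1+\epsilon,\qquad\E\|B-p\|\geqslant\tfrac13,\]
\[\E\|A-p\|\geqslant\E\|B-p\|+1-\epsilon .\]
Then there is a non-random vector $u$ with $\|u\|=1$ such that for all $\lambda\geqslant0$,
\[\E\|u+\lambda(A-\E B)\|\geqslant(1-8\epsilon)(1+\lambda).\]
\end{lemma}
\begin{proof}
Put $\ell=\|\E B-p\|$. Jensen's inequality gives $\ell\leqslant\E\|B-p\|$ and $\E\|A-\E B\|\leqslant1+\epsilon$. Also
\[\ell\geqslant\E\|A-p\|-\E\|A-\E B\|\geqslant\tfrac13-2\epsilon\geqslant\tfrac14 .\]
Let $u=(\E B-p)/\ell$. The function $\psi(a,b)=\E\|au+b(A-\E B)\|$ is a seminorm on $\R^2$, and $\psi(\ell,1)=\E\|A-p\|$. Choose a linear form $c_1a+c_2b$ that is at most $\psi$ everywhere and equals it at $(\ell,1)$. Then
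\[c_1\leqslant1,\qquad c_2\leqslant1+\epsilon,\qquad c_1\ell+c_2\geqslant\ell+1-\epsilon .\]
Hence $c_2\geqslant1-\epsilon$ and $c_1\geqslant1-2\epsilon/\ell\geqslant1-8\epsilon$. The claim follows from $\psi(1,\lambda)\geqslant c_1+c_2\lambda$.
\end{proof}

\section{Counting exceptional points}
The only union bound needed below is over $m$-element subsets of the dataset. This is why the capacity of the family of balls plays no part.

\begin{proposition}\label{p:lower}
Let $1<s\leqslant2$, $m\geqslant2$ and $D<D_{s,m}$. There is an $\epsilon\in(0,1/24]$ such that in every workload $D$-close to $L^s$, with high confidence, every $p\in\Omega$ has at most $m-1$ $\epsilon$-exceptional datapoints.
\end{proposition}
\begin{proof}
{\em Choice of constants.} Put $t=(2m)^{-1/s'}$ and $b=2(1-t)^{s'-1}$. Since $s'\geqslant2$, we have $bt\leqslant2t(1-t)\leqslant1/2$. So $\lambda=b/(1-bt)$ is positive, and $\lambda/(1+\lambda t)=b$. Both $1+b(1-t)$ and $1+2^{1-s}b^s$ equal $1+2(1-t)^{s'}$, and therefore
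\[\frac{1+\lambda}{\bigl((1+\lambda t)^s+2^{1-s}\lambda^s\bigr)^{1/s}}=\frac{1+b(1-t)}{(1+2^{1-s}b^s)^{1/s}}=D_{s,m}.\]
As $D<D_{s,m}$, we can fix $\epsilon\in(0,1/24]$ with
\begin{equation}\label{eq:eps}
(1-8\epsilon)(1+\lambda)>D\Bigl(\bigl(1+\lambda(t+\epsilon)\bigr)^s+2^{1-s}\lambda^s(1+\epsilon)^s\Bigr)^{1/s}.
\end{equation}

{\em Centroids of datapoints.} Apply Lemma \ref{l:Ls} $m$ times, each time conditionally on the preceding summands, and then use Lemma \ref{l:conc}. This gives
\[\E\Bigl|\sum_{i=1}^m(\xi_i-\E\xi)\Bigr|^s\leqslant m2^{1-s}\,\E|\xi-\xi'|^s\leqslant m2^{1-s}(1+o(1)).\]
So $F=|m^{-1}\sum_i\xi_i-\E\xi|$ has mean at most $t+o(1)$. It is $1$-Lipschitz in each variable because $|\cdot|\leqslant\|\cdot\|$. By Lemma \ref{l:conc} and a union bound over at most $n^m$ sets, with high confidence
\begin{equation}\label{eq:centroid}
\Bigl|\frac1m\sum_{j\in J}x_j-\E\xi\Bigr|\leqslant t+\epsilon\quad\text{for every set $J$ of $m$ indices.}
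\end{equation}

{\em The contradiction.} Let $d$ be large and assume \eqref{eq:good} and \eqref{eq:centroid}. Suppose some $p$ has $m$ exceptional datapoints. A near point and a far point would be at distance at least $2-2\epsilon>1+\epsilon$, so all $m$ are of the same kind. Let $Y$ be uniformly distributed on them and independent of $\xi$. Put $(A,B)=(\xi,Y)$ if they are near and $(A,B)=(Y,\xi)$ if they are far.

We check the hypotheses of Lemma \ref{l:gap}. First, $\E\|A-B\|=\E G(Y)\leqslant1+\epsilon$. Second, averaging the triangle inequality over pairs of distinct datapoints gives $\E\|Y-p\|\geqslant(1-\epsilon)/2\geqslant1/3$. Similarly $\E\|\xi-p\|\geqslant\frac12\E\|\xi-\xi'\|\geqslant1/3$. The third hypothesis follows from the definition of near and far.

Take the resulting $u$ and let $Z=u+\lambda(A-\E B)$. By \eqref{eq:centroid}, $|\E Z|\leqslant1+\lambda(t+\epsilon)$. By \eqref{eq:good} if $A=Y$, and by Lemma \ref{l:conc} if $A=\xi$, we have $\E|Z-Z'|^s\leqslant\lambda^s(1+\epsilon)^s$. Since $\E\|Z\|\leqslant D(\E|Z|^s)^{1/s}$, Lemma \ref{l:Ls} shows that $\E\|Z\|$ is at most the right side of \eqref{eq:eps}. By Lemma \ref{l:gap} it is at least the left side, a contradiction.
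\end{proof}

\chapter{Norms with effective pivots}

\section{Two Lipschitz functions on the Hamming cube}
Let $\Sigma^N=\{-1,1\}^N\subset\R^N$, with the uniform measure. Take weights $\pi_i$ proportional to $1+2^{-i}$ and summing to $1$, so that $\pi_i\leqslant3/(2N)$. Put
\[\langle y,z\rangle=\sum_i\pi_iy_iz_i,\qquad\|z\|_s=\Bigl(\sum_i\pi_i|z_i|^s\Bigr)^{1/s}.\]
For $x,y\in\Sigma^N$ let
\begin{equation}\label{eq:h}
h(x,y)=\|x-y\|_1=2\sum_{i:\,x_i\neq y_i}\pi_i=1-\langle x,y\rangle .
\end{equation}
The weights serve only to break ties. Different sets of coordinates have different weights, and a set with more elements is heavier. Thus distinct points lie at distinct $h$-distances from any $q\in\Sigma^N$, and the nearest point for $h$ is also a nearest point for the Hamming distance. By Hoeffding's inequality, for each fixed $\epsilon>0$ and $N\geqslant d$,
\begin{equation}\label{eq:hoeff}
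\mu\{q\mid|h(q,x)-1|>\epsilon\}\ \text{ is negligible, uniformly in }x\in\Sigma^N.
\end{equation}

Fix $\tau>0$ such that $2^N\tau$ is less than $1$ and less than the gap between any two distinct values of $h$. For a nonempty list $S=(x_1,\ldots,x_m)$ of distinct points of the cube define
\[g_S(y)=\min_j\bigl(h(y,x_j)+j\tau\bigr),\qquad y\in\Sigma^N.\]
This function is $1$-Lipschitz for $h$ and takes values in $[0,3]$. Write $S^-$ for the list in reverse order.

\begin{lemma}\label{l:two}
Let $q\in\Sigma^N$ and let $x_i$ be its nearest point in $S$. For every $j\neq i$, one of the functions $g\in\{g_S,g_{S^-}\}$ satisfies
\[g(q)-g(x_j)>h(q,x_i).\]
\end{lemma}
\begin{proof}
By the choice of $\tau$ we have $g_S(q)=h(q,x_i)+i\tau$, while $g_S(x_j)\leqslant j\tau$. This settles $j<i$. Reversing the list settles $j>i$.
\end{proof}

\section{Turning the functions into pivots}
Distance functions in a normed space are convex, and a minimum of distances does not look convex. But by \eqref{eq:h} the metric $h$ is affine in each argument. McShane's formula for a $1$-Lipschitz function $g$ on the cube therefore reads
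\begin{equation}\label{eq:mcshane}
g(z)=\max_{y\in\Sigma^N}\bigl(g(y)-1+\langle y,z\rangle\bigr),\qquad z\in\Sigma^N,
\end{equation}
and the right side is convex on $\R^N$.

The norm has to be fixed before the data are drawn, so it must accommodate all the functions $g_S$ at once. We give each list its own point on a strictly convex surface. This device goes back to the universal convex set of Grz\k{a}\'slewicz \cite{Grz}, and Nasz\'odi and Taschuk \cite{NT} use it to obtain infinite VC dimension. Below we identify $z\in\R^N$ with $(z,0)$.

\begin{lemma}\label{l:norm}
Let $\mathcal S$ be a nonempty family of lists as above, and let $0<\gamma<1$. Suppose we are given a norm $|\cdot|$ on $\R^N\oplus\R^e$ and Euclidean unit vectors $w_S\in\R^e$, $S\in\mathcal S$, such that
\[|(z,0)|\leqslant1,\qquad|(0,w_S)|\leqslant1-\gamma,\qquad|w_S\cdot w_{S'}|\leqslant1-\gamma\]
for all $z\in\Sigma^N$, all $S$, and all $S'\neq S$. Put $H=3/\gamma$ and $p_S=(0,-Hw_S)$. Then there is a norm $\|\cdot\|$ on $\R^N\oplus\R^e$ with the following properties:
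\begin{itemize}
\item[(a)] $|(z,w)|\leqslant\|(z,w)\|\leqslant\max\bigl(|(z,w)|,\ \|z\|_1+\|w\|_{\ell^2}\bigr)$;
\item[(b)] $\|(z,0)\|=\max\bigl(|(z,0)|,\ \|z\|_1\bigr)$;
\item[(c)] $\|z-p_S\|=H-2+g_S(z)$ for all $z\in\Sigma^N$ and $S\in\mathcal S$.
\end{itemize}
\end{lemma}
\begin{proof}
The numbers $\kappa_{S,y}=1-(3-g_S(y))/H$ lie in $[0,1]$. Define
\[\|(z,w)\|=\max\Bigl(|(z,w)|,\ \max_{S\in\mathcal S,\,y\in\Sigma^N}\bigl|\langle y,z\rangle+\kappa_{S,y}\,w_S\cdot w\bigr|\Bigr).\]
This is a norm, and (a) and (b) hold because $\max_y\langle y,z\rangle=\|z\|_1$.

For (c), evaluate at $(z,Hw_S)$ with $z\in\Sigma^N$. The linear forms belonging to $S$ take the values $\langle y,z\rangle+H-3+g_S(y)$. These are at least $-1$. By \eqref{eq:mcshane} their maximum is $H-2+g_S(z)\geqslant1$, so this is also their largest absolute value. The forms belonging to other lists, and the term $|(z,Hw_S)|$, are at most $1+H(1-\gamma)=H-2$ in absolute value.
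\end{proof}

\begin{proposition}\label{p:three}
Let $1\leqslant s\leqslant2$ and $D>3^{1-1/s}$, and let $(n_d)$ satisfy (W3). There is a workload $D$-close to $L^s$, of linear dimension $\lceil d^s\rceil+2$, with the following property. Every dataset of $n$ distinct points in the support of $\mu$ has a list $P$ of two pivots with
\[\cost(P,q,r(q))=3\]
for all $q$ outside a negligible set. If $s=1$, this holds for every $q$ in the support.
\end{proposition}
\begin{proof}
Let $N=\lceil d^s\rceil$, $e=2$ and $\theta=3^{1-1/s}/D<1$. The norm
\[|(z,w)|=\theta\bigl(2^{1-s}\|z\|_s^s+\|w\|_{\ell^s}^s\bigr)^{1/s}\]
is the $\ell^s$ norm on $\R^{N+2}$ with rescaled coordinates. Let $\mathcal S$ be the finite family of all lists. Choose distinct vectors $w_S$ on an arc of the unit circle around $(1,0)$. We take the arc so short that it contains no antipodal pair and $\theta\|w\|_{\ell^s}<1$ on it. Then Lemma \ref{l:norm} applies for some $\gamma>0$.

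H\"older's inequality for three terms gives
\[\|z\|_1+\|w\|_{\ell^2}\leqslant\tfrac12\|z\|_s+\tfrac12\|z\|_s+\|w\|_{\ell^s}\leqslant\frac{3^{1-1/s}}{\theta}\,|(z,w)|=D\,|(z,w)| .\]
By (a), the new norm lies between $|\cdot|$ and $D|\cdot|$.

For $x,y$ in the cube, $2^{1-s}\|x-y\|_s^s=h(x,y)$. By (b), the metric there is $\rho=\max(h,\theta h^{1/s})$. Lemma \ref{l:words} and \eqref{eq:hoeff} show that the uniform measure on the cube gives a workload. Furthermore, $\rho=h$ whenever $h\geqslant h_0$, where $h_0=\theta^{s'}<1$ if $s>1$ and $h_0=0$ if $s=1$.

Given $X$, take the pivots $p_X$ and $p_{X^-}$. Suppose $h(q,x_j)\geqslant h_0$ for all $j$. Then $r(q)=\min_jh(q,x_j)$, so by (c) and Lemma \ref{l:two} everything except the nearest neighbour is discarded. The supposition always holds if $s=1$. Otherwise it fails only on a negligible set, by \eqref{eq:hoeff}.
\end{proof}

The search need not know $r(q)$ in advance. For these queries the nearest neighbour is the datapoint with the smallest pivot lower bound.

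\section{Below the Euclidean threshold}
The next construction shows that each of the numbers $D_{2,m}$ in Proposition \ref{p:lower} is best possible.

\begin{proposition}\label{p:steps}
Let $m\geqslant2$ and $D>D_{2,m}$, and let $(n_d)$ satisfy (W3). There is a workload $D$-close to $L^2$, of linear dimension $d^6$, in which $T(X)\leqslant(1+o(1))\,n/m$ with high confidence.
\end{proposition}
\begin{proof}
Put $N=d^2$, $Q=N^2$, $\beta=1/\sqrt{2m}$ and $\theta=D_{2,m}/D<1$. Our space consists of the arrays $z$ with rows $z_1,\ldots,z_N\in\R^Q$. A word $(a_1,\ldots,a_N)$ over $\{1,\ldots,Q\}$ is identified with the array whose rows are the basis vectors $e_{a_1},\ldots,e_{a_N}$. The measure is uniform on words. In this proof $h$ is the normalized Hamming distance.

For $v\in\R^Q$ let
\[\phi(v)=\max\Bigl\{\beta\sum_{a\in I}v_a-(1-\beta)v_b\ \Big|\ \#I\leqslant m,\ b\notin I\Bigr\}.\]
Define $\Phi(z)=N^{-1}\sum_i\phi(z_i)$ and
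\[|z|=\theta\Bigl(\frac1{2N}\sum_i\|z_i\|_{\ell^2}^2\Bigr)^{1/2},\qquad\|z\|=\max\bigl(|z|,\Phi(z),\Phi(-z)\bigr).\]
Since $\Phi$ is sublinear, $\|\cdot\|$ is a norm. Each linear form in the definition of $\phi$ has Euclidean length at most
\[\sqrt{m\beta^2+(1-\beta)^2}=D_{2,m}/\sqrt2 .\]
The Cauchy--Schwarz inequality now gives $|z|\leqslant\|z\|\leqslant D|z|$.

We have $\phi(0)=0$ and $\phi(e_a-e_b)=1$ for $a\neq b$. So $\rho=\max(h,\theta\sqrt h)$ on words. Two random words have $h=1$ with probability at least $1-1/N$. By Lemma \ref{l:words} we have a workload.

Let $d$ be so large that $Q>m$. Split the dataset into $\lceil n/m\rceil$ groups of at most $m$ words. For one group, choose for each position $i$ a set $I_i$ of exactly $m$ letters containing those that the group uses there. The pivot $p$ of the group has rows $H\mathbf 1_{I_i}$, where $H\geqslant1$ is a constant to be chosen.

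For a word $y$, let $\sigma(y)$ be the fraction of positions $i$ at which its letter lies in $I_i$. The value $\phi(H\mathbf 1_{I_i}-e_a)$ is $\beta mH+1-\beta$ if $a\notin I_i$, and $\beta mH-\beta$ if $a\in I_i$. Thus
\[\Phi(p-y)=\beta mH+1-\beta-\sigma(y).\]
On the other hand,
\[\Phi(y-p)\leqslant\beta+(1-\beta)H,\qquad|p-y|\leqslant\theta\beta mH+1 .\]
Since $1-\beta<1\leqslant\beta m$ and $\theta<1$, for a large enough $H$ we have $\rho(y,p)=\Phi(p-y)$ for all words $y$. Members of the group have $\sigma=1$. Hence $p$ discards its whole group whenever $\sigma(q)=0$ and $r(q)<1$.

Over the choice of $X$ and $q$, the first condition fails with probability at most $Nm/Q=m/N$. The second fails only if $q$ agrees with no datapoint in any position. This has probability $(1-1/Q)^{nN}\leqslant e^{-n/N}$, which tends to $0$ by (W3). The expected number of surviving datapoints is therefore $o(n)$. Markov's inequality in $X$ finishes the proof.
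\end{proof}

\section{Assouad dimension and the distance to the pivots}
We use the Assouad dimension in its uniform, or doubling, form. A space has dimension at most $\Delta$ if every ball can be covered by $2^\Delta$ balls of half the radius. By comparison of volumes, a normed space of linear dimension $\Theta(d)$ has Assouad dimension $\Theta(d)$.

Proposition \ref{p:three} with $s=1$ shows that such a bound cannot replace the VC hypothesis. What it does give is a tradeoff with the distance to the pivots. The lower bound is a routine covering argument, and Lemma \ref{l:norm} shows that this argument loses only a constant factor.

\begin{proposition}\label{p:Rlower}
In a workload of Assouad dimension $O(d)$ there is a constant $c_0>0$ such that, for any sequence $R=R_d\geqslant2$, with high confidence $T_R(X)\geqslant c_0n/\log R$.
\end{proposition}
\begin{proof}
For large $d$, fix a point $o$ with $G(o)\leqslant2$. Under \eqref{eq:good} with $\epsilon=1/2$ we have $\rho(x_j,o)\leqslant G(x_j)+G(o)\leqslant4$. So all permitted pivots lie in the ball of radius $R+4$ about $o$. Cover this ball, independently of $X$, by at most $\exp(Kd\log R)$ balls of radius $1/8$, where $K$ is a constant.

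Suppose $x$ is $\frac12$-exceptional for a point of the covering ball with centre $z$. Then $|\rho(x,z)-G(z)|\geqslant1/4$. By Lemma \ref{l:conc}, the set of $x$ satisfying this inequality has measure at most $e^{-c'd}$, uniformly in $z$. The probability that one of these sets contains $m$ datapoints is at most
\[\exp(Kd\log R)\,(ne^{-c'd})^m\leqslant\exp(Kd\log R-c'dm/2)\]
for large $d$. This tends to $0$ for $m=\lceil(4K/c')\log R\rceil$. Now apply Lemma \ref{l:count}.
\end{proof}

\begin{proposition}\label{p:Rupper}
Let $(n_d)$ satisfy (W3), let $R=R_d\geqslant400$, and put $m=\lfloor\log_4(R/100)\rfloor$. There is a workload of normed spaces of linear dimension $2d+1$ in which $T_R(X)\leqslant3\lceil n/m\rceil$ with high confidence.
\end{proposition}
\begin{proof}
Use Lemma \ref{l:norm} with $N=d$, $e=d+1$ and $|(z,w)|=\max(\|z\|_1,\frac12\|w\|_{\ell^2})$. Let $\mathcal S$ consist of the lists of length at most $m$. There are at most $2^{d(m+1)}$ of them.

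Put $\delta=2^{-m-2}$. A maximal $\delta$-separated subset of the Euclidean ball of radius $1/2$ about the origin of $\R^d$ has at least $(2\delta)^{-d}=2^{d(m+1)}$ points. Lift them vertically to the upper unit hemisphere of $\R^{d+1}$. The inner products of distinct lifted points lie in $[0,1-\delta^2/2]$. These points can serve as the $w_S$, with $\gamma=\delta^2/2$ and $H=96\cdot4^m$.

By (b), $\rho=h$ on the cube, so we have a workload. By (c), each $p_S$ is within $H+1\leqslant R$ of every point of the cube. Split a dataset of distinct points into $\lceil n/m\rceil$ lists from $\mathcal S$, and use the pivots $p_S$ and $p_{S^-}$ for each list $S$. The distance from $q$ to a list is at least $r(q)$. By Lemma \ref{l:two}, at most one point of each list survives.
\end{proof}

\chapter{Linking the lower bounds and the examples}

\section{Main result}
\begin{theorem}\label{t:main}
Fix $1\leqslant s\leqslant2$, $D\geqslant1$, and dataset sizes satisfying (W3).
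\begin{enumerate}
\item If $D<3^{1-1/s}$, choose an integer $m\geqslant1$ with $D<D_{s,m+1}$. In every workload $D$-close to $L^s$, with high confidence
\[T(X)\geqslant(1-o(1))\,n/m .\]
More precisely, every list of $k\leqslant n$ pivots costs at least $k+\max(0,n-mk)$, for all query centres outside a negligible set and all radii $r\geqslant r(q)$.

\item If $D>3^{1-1/s}$, there is a workload $D$-close to $L^s$, of linear dimension $\lceil d^s\rceil+2$, in which with high confidence
\[T(X)\leqslant3+o(1).\]
Two pivots achieve this bound.

\item Let $s=2$. The constant $1/m$ in part 1 is best possible when $m\geqslant2$ and $D_{2,m}<D<D_{2,m+1}$, and also when $m=1$ and $D<D_{2,2}=\sqrt{3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1 necessarily $s>1$, and $m$ exists by \eqref{eq:Dm}. Apply Proposition \ref{p:lower} with $m+1$, and then Lemma \ref{l:count}. Part 2 is Proposition \ref{p:three}, since the negligible set of remaining queries costs at most $n+2$ each. Part 3 is Proposition \ref{p:steps} for $m\geqslant2$, and the linear scan for $m=1$.
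\end{proof}

Propositions \ref{p:Rlower} and \ref{p:Rupper} together give our second theorem.

\begin{theorem}\label{t:R}
Let $(n_d)$ satisfy (W3) and let $400\leqslant R=R_d\leqslant2^n$. Every workload of Assouad dimension $O(d)$ has $T_R(X)=\Omega(n/\log R)$ with high confidence. Some workload of normed spaces of linear dimension $2d+1$ has $T_R(X)=O(n/\log R)$ with high confidence.
\end{theorem}

Let us see what this means for the theorem of \cite{Vol}. Its conclusion is a cost of at least $(1-\varepsilon)n$ for half the queries when $k=o(n/d)$. Near Euclidean space, with the VC hypothesis dropped, there are three regimes.
\begin{itemize}
\item For $D<\sqrt{3/2}$ the conclusion holds for every $k$.
\item For $\sqrt{3/2}<D<\sqrt3$ it holds for every $k=o(n)$. A linear number of pivots can save a constant factor, and no more.
\item For $D>\sqrt3$ it can fail already for $k=2$.
\end{itemize}

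In the example of part 2 with $s=1$, the linear and Assouad dimensions are $\Theta(d)$. So is the Ch\'avez dimension, the squared mean distance divided by twice the variance, which equals $1/(2\sum_i\pi_i^2)$. Even all three together cannot stand in for the VC dimension. There is no conflict with \cite{Vol}, because the balls centred at the points $p_S$ shatter the whole cube. Theorem \ref{t:R} shows the price of this example: at Assouad dimension $O(d)$, constant cost requires pivots at distance $2^{\Omega(n)}$.

The closest earlier results are those of \cite{Vol,VP} and Pestov's later version \cite[Theorem 4.1]{Pes12}. The latter is stated for $k=o(n/(d\log n))$ and gives total cost $\Omega(n/(d\log n))$. All three assume that balls have VC dimension $O(d)$, and the bounds for metric trees in \cite{Pes13} also rest on a VC hypothesis. Pestov observes that no such hypothesis is needed when the pivots are datapoints \cite[Corollary 4.2]{Pes12}. Our results concern the remaining case of arbitrary pivots. Bustos, Navarro and Ch\'avez \cite{BNC} found experimentally that good pivots are outliers, and Theorem \ref{t:R} gives the most that can be gained from outliers at a given distance.

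It is known that balls in a finite-dimensional normed space can have infinite VC dimension; see \cite{NT} for translates of a convex body and \cite{BDMMW} for norms. That fact blocks the earlier proof but does not decide whether pivots are effective, and by part 1 they are not effective near Euclidean space. The connection between distant points and faces of the dual ball, which underlies Lemma \ref{l:norm}, is described by Walsh \cite{Wal}. The comparison of $\|u+\lambda(A-\E B)\|$ with $1+\lambda$ in Chapter 3 parallels the coefficient $M(X)$ of Dom\'inguez Benavides \cite{Dom} in metric fixed point theory, whose value for Hilbert space is also $\sqrt3$.

We have not treated the critical distortions themselves, the best constants for $1<s<2$, or the threshold for $2<s<\infty$. Our examples count a distance evaluation as one step, so they say nothing about the curse of dimensionality conjecture in the cell probe model.

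\end{document}
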